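# Exact Asymptotic Covariance and Efficiency of Cube-Root Estimators of Treatment Regimes under Gaussian Mixture Designs of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct-search estimators of a linear individualized treatment regime have cube-root limits, given by the maximizer of a Gaussian process with quadratic drift. In several dimensions the covariance of this maximizer is generally unknown, so estimators are compared through their covariance kernels. We compute the covariance to leading order in the dimension, in normalized trace norm, when the covariates follow a finite mixture of centered, well-conditioned Gaussian laws. It is a mixture of ridge-type sandwich matrices. Under smoothness, tail and curvature conditions, with fixed nuisance functions, the same formula gives the exact first-order error and regret of the estimator whenever $p\to\infty$ and $p/n\to0$. For one Gaussian population, a single-index score and equivariant tie-breaking, contrasts orthogonal to the true coefficient vector are asymptotically normal at rate $n^{1/3}p^{1/6}$. At fixed curvature, a smaller kernel never increases the limiting expected regret, but it can multiply the variance of a coefficient by an arbitrarily large factor. This occurs in a two-site trial when the efficient doubly robust score replaces inverse probability weighting.

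*Key words and phrases:* Cube-root asymptotics, Efficiency, Maximum score, Optimal treatment regime, Spin glass.

## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to a patient's covariates. Model-based methods derive the regime from a fitted outcome regression (Qian and Murphy, 2011). Direct-search methods maximize an estimated value over a class of regimes (Zhang et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). For linear regimes, direct search is a weighted version of the maximum score estimator of Manski (1975). In fixed dimension it converges at rate $n^{1/3}$ to the maximizer of a Gaussian process minus a quadratic form (Kim and Pollard, 1990).

Much effort goes into making the estimated value less noisy, by regression adjustment or with unlabeled data. Li, Peng and Zhou (2025) rank supervised and semi-supervised ITR estimators by their limiting covariance kernels. Their kernels are proportional, so the ranking of the estimators follows by scaling. They use resampling because the asymptotic covariance itself is hard to compute. This raises two questions. What is that covariance? Does a smaller kernel improve the estimator when the kernels are not proportional?

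In one dimension the limit law is explicit (Groeneboom, 1989). In several dimensions, even continuity of its distribution function is recent (Cattaneo et al., 2025). For maximum score in growing dimension, Mukherjee, Banerjee and Ritov (2021) obtained the rate $(p/n)^{1/3}$ up to logarithms, under more general designs than ours. We know of no rigorous exact constant or limit law in that regime.

The closest calculations come from statistical physics. The replica method has been applied to noisy linear classification (Györgyi and Tishby, 1990) and to an isotropic random potential with quadratic confinement (Mézard and Parisi, 1991; Engel, 1993; Fyodorov and Sommers, 2007). Rigorous variational formulas for related Gaussian models are due to Klimovsky (2012), Bates and Sohn (2022), and Ben Arous and Kivimae (2024). With one noise component, our Gaussian formula is of Mézard–Parisi type. Our upper bound adapts Guerra (2003). Our lower bound borrows the use of Hessian spectra from Subag (2021); see also Huang and Sellke (2023).

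This paper answers the first question for Gaussian mixture designs of growing dimension, and uses the answer to settle the second. We solve the Gaussian problem for any fixed number of anisotropic noise components, which need not commute. We then transfer the solution to the estimator throughout $1\ll p\ll n$. Section 2 introduces the estimators and the covariance formula. Section 3 gives the asymptotic results, Section 4 compares efficiency, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Notations and data representation

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment and $Y$ the outcome. Let $J\in\{1,\dots,k_0\}$ indicate a subpopulation, such as a clinical site. It need not be observed, and $k_0$ is fixed. We have $n$ iid subjects, whose law and dimension may change with $n$. A unit vector $\beta$ defines the regime $I_\beta(X)=I(\beta'X\ge0)$.

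Put $d=p-1$ and $\langle B\rangle=d^{-1}\operatorname{tr}B$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|s|=\sum_k|s_k|$.

### 2.2 Supervised and semi-supervised estimation

Each subject contributes a score $S$, and

$$
\hat\beta\in\arg\max_{\|\beta\|=1}\sum_{i=1}^nS_iI_\beta(X_i),\qquad \Delta(\beta)=E\{SI_\beta(X)\},\qquad \beta_0=\arg\max_{\|\beta\|=1}\Delta(\beta).
$$

With propensity score $\pi$ and working baseline $\nu$, a standard score is

$$
S^\circ=\frac{(Y-\nu)(A-\pi)}{\pi(1-\pi)}. \tag{2.1}
$$

Under the usual identification assumptions, $\Delta(\beta_0)-\Delta(\hat\beta)$ is then the regret relative to the best linear regime. The choice $\nu=0$ gives inverse probability weighting. The choice
$$\nu=(1-\pi)E(Y\mid X,J,A=1)+\pi E(Y\mid X,J,A=0)$$
gives the efficient doubly robust score.

Suppose outcomes are labeled completely at random, with indicator $\xi$ and fixed probability $\varrho$. An imputation function $h$ then gives the semi-supervised score $h(X)+\xi\{S^\circ-h(X)\}/\varrho$. Maximum score estimation corresponds to $S=2Y-1$ with binary $Y$. All nuisance functions are treated as fixed.

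Let $R=\beta_0'X$. In group $k$, let $f_k$ be the density of $R$ at zero, and put

$$
\mu_k(u)=E(S\mid R=u,J=k),\quad q_k=E(S^2\mid R=0,J=k),\quad K_k=\operatorname{Cov}(X\mid R=0,J=k).
$$

We regard $K_k$ as a matrix on $\beta_0^\perp\cong\mathbb R^d$. In the following conditions, $C_0$ does not depend on $n$.

**C1.** $P(J=k)=\omega_k>0$ is fixed, and $X\mid J=k\sim N(0,\Omega_k)$. The eigenvalues of $\Omega_k$ lie in $[1/C_0,C_0]$.

**C2.** $E(e^{|S|/C_0}\mid X,J)\le C_0$. The function $x\mapsto E(S\mid X=x,J=k)$, its gradient, and $x\mapsto E(S^2\mid X=x,J=k)$ are $C_0$-Lipschitz.

**C3.** $\Delta(\beta_0)-\Delta(\beta)\ge\|\beta-\beta_0\|^2/C_0$ for all unit $\beta$.

**C4.** $\omega_kf_k\mu_k'(0)\to v_k>0$ and $\sqrt{2/\pi}\,\omega_kf_kq_k\to c_k\ge0$, with some $c_k>0$.

These conditions do not impose an index model, or require the unrestricted optimal regime to be linear. In the statistical model we set $V=\sum_kv_kK_k$.

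### 2.3 The covariance formula

Let $V,K_1,\dots,K_{k_0}$ be any sequences of symmetric $d\times d$ matrices with eigenvalues bounded away from zero and infinity. The vectors $s$ and $\gamma$ below are indexed by the groups with $c_k>0$. Define

$$
K[s]=\sum_ks_kK_k,\qquad \chi(s)=(V+K[s])^{-1},\qquad \phi_d(s)=d^{-1}\log\det(I+V^{-1}K[s]).
$$

**C5.** $\phi_d(s)\to\phi(s)$ for every $s\ge0$.

Derivatives of $\phi_d$ of each positive order are bounded uniformly in $d$ and $s\ge0$. Hence C5 always holds along subsequences, and it implies convergence of all derivatives. In particular,

$$
\partial_k\phi=\lim\langle K_k\chi\rangle,\qquad Q_{kl}:=-\partial_k\partial_l\phi=\lim\langle K_k\chi K_l\chi\rangle>0.
$$

A *path* is a nonnegative, right-continuous, coordinatewise nondecreasing function $\gamma$ on $[0,\infty)$. Put $s(m)=\int_{(0,m]}u\,\mathrm d\gamma(u)$ and

$$
\mathcal P(\gamma)=\frac12\nabla\phi(0)\cdot\gamma(0)+\int_0^\infty\left\{\frac{\phi(s(m))}{2m^2}+\sum_k\frac{c_k^2}{16\gamma_k(m)}\right\}\mathrm dm. \tag{2.2}
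$$

A path is *stationary* if it is continuous, $\gamma(0)>0$, $\mathcal P(\gamma)<\infty$, and

$$
c_k^2\,\mathrm d\gamma_k=4\gamma_k^3\sum_lQ_{kl}(s)\,\mathrm d\gamma_l\quad\text{on }(0,\infty),\text{ for every }k. \tag{2.3}
$$

For a stationary path, define

$$
\Sigma=V^{-1}K[\gamma(0)]V^{-1}+\int_0^\infty\chi(s(m))\,K[\mathrm d\gamma(m)]\,\chi(s(m)). \tag{2.4}
$$

The first term is an ordinary sandwich matrix. The second mixes sandwich matrices with increasing ridge penalties.

## 3. Asymptotic Properties

We first treat the limit process. Let $G$ be a continuous centered Gaussian process on $\mathbb R^d$ with $G(0)=0$ and $E\{G(t)-G(u)\}^2=L(t-u)$. Put

$$
Z(t)=G(t)-\tfrac12t'Vt,\qquad \hat t=\arg\max_tZ(t).
$$

**Theorem 1.** *Let $L(t)=\sum_kc_k(t'K_kt)^{1/2}$, with fixed $c_k\ge0$, not all zero, and matrices as in Section 2.3. Under C5, as $d\to\infty$:*

*(a) A stationary path exists, and every stationary path minimizes $\mathcal P$.*

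*(b) $d^{-2/3}E\max_tZ(t)\to e:=\min\mathcal P$.*

*(c) For any stationary path and any deterministic symmetric $B$ with $\|B\|=O(1)$,*
$$
E\left|d^{-2/3}\hat t'B\hat t-\langle B\Sigma\rangle\right|\to0.
$$
*In particular, $d^{1/3}\operatorname{Cov}(\hat t)-\Sigma$ has trace norm $o(d)$.*

The next theorem concerns the estimator itself, with $n$ and $p$ growing together. Extend $\Sigma$ by zero in the direction $\beta_0$.

**Theorem 2.** *Assume C1–C5, $p\to\infty$ and $p/n\to0$. For any deterministic symmetric $B$ with $\|B\|=O(1)$,*

$$
(n/p)^{2/3}(\hat\beta-\beta_0)'B(\hat\beta-\beta_0)-\langle B\Sigma\rangle\xrightarrow{p}0.
$$

*Moreover,*

$$
(n/p)^{2/3}\{\Delta(\beta_0)-\Delta(\hat\beta)\}\xrightarrow{p}e/3.
$$

The covariance is explicit in two cases.

**Corollary 1.** *In the setting of Theorem 1, let $\ell_k=\lim\langle K_kV^{-1}\rangle$ for the groups with $c_k>0$.*

*(a) If $V=\sum_kv_kK_k$ and $c_k=\Lambda v_k\sqrt{\ell_k}>0$ for all $k$, one may take*
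$$
\Sigma=\tfrac32(\Lambda/2)^{2/3}V^{-1}.
$$

*(b) If only $c_1$ is positive, put $g(s)=\{c_1^2/(4Q(s))\}^{1/3}$. Then*
$$
\Sigma=g(0)V^{-1}K_1V^{-1}+\int_0^\infty\chi(s)K_1\chi(s)\,\mathrm dg(s).
$$

Part (a) always applies when $k_0=1$. For $X\sim N(0,I_p)$, Theorem 2 therefore reads

$$
\|\hat\beta-\beta_0\|^2=\left\{\frac32+o_p(1)\right\}\left\{\frac{q_1\,p}{\mu_1'(0)^2\,n}\right\}^{2/3}. \tag{3.1}
$$

These statements hold for every measurable choice of maximizer. For individual coefficients we need a convention on ties. Call $\hat\beta$ *equivariant* if replacing each $X_i$ by $TX_i$, for invertible $T$, replaces $\hat\beta$ by a positive multiple of $(T')^{-1}\hat\beta$.

For example, take the lexicographically first optimal assignment of the subjects. Minimize $\sum_i(\beta'X_i)^2$ subject to $\beta'X_i\ge1$ for those assigned treatment and $\beta'X_i\le-1$ for the others, and normalize.

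**Theorem 3.** *Assume the conditions of Theorem 2 with $k_0=1$. Suppose the law of $S$ given $X$ depends only on $\beta_0'X$, and $\hat\beta$ is equivariant. For every deterministic sequence of nonzero $a\perp\beta_0$,*

$$
\frac{n^{1/3}p^{1/6}\,a'\hat\beta}{(a'\Omega_1^{-1}a)^{1/2}}\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\frac32\lim\left\{\frac{(\beta_0'\Omega_1\beta_0)^{1/2}q_1}{\mu_1'(0)^2}\right\}^{2/3}.
$$

These contrasts cover hypotheses that a coefficient vanishes, or that two coefficients have a given ratio. In this model, appending a growing number of independent Gaussian noise covariates increases the total error but improves the rate for each such contrast.

## 4. Efficiency Comparison

Consider the following two-site trial. Fix $0<\epsilon\le1/2$. The sites are observed and equally likely, and treatment is assigned by a fair coin. At site $k$, let $X=(R,U)$, where $R\sim N(0,1)$ and $U\sim N(0,K_k)$ are independent. Take $K_1=I_d$. Take $K_2$ diagonal, with its first $\lfloor\epsilon^2d\rfloor$ entries equal to $\epsilon$ and the others equal to one. Let

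$$
Y=(A-\tfrac12)a_J\tanh R+\sigma_1\zeta\,I(J=1)+\sigma_2I(J=2), \tag{4.1}
$$

where $\zeta$ is independent standard normal noise. The efficient score removes the baseline at site 2, while inverse probability weighting leaves it as noise. The two scores have the same target and curvature.

**Theorem 4.** *(a) In every dimension, and whenever $L$ is a norm,*
$$
E(\tfrac12\hat t'V\hat t)=\tfrac13E\max_tZ(t). \tag{4.2}
$$
*For fixed $V$, this quantity is nondecreasing in $L$. In particular, the limiting regret in Theorem 2 is nondecreasing in each $c_k$.*

*(b) There are positive constants $a_1,a_2,\sigma_1,\sigma_2$ in (4.1) with the following property. Let $p\to\infty$ and $p/n\to0$, and use equivariant estimators. Under either score, each of the first $\lfloor\epsilon^2d\rfloor$ coefficients of $U$ is asymptotically centered normal at rate $n^{1/3}p^{1/6}$. Their asymptotic variances satisfy*
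$$
\frac{\text{variance with the efficient score}}{\text{variance with inverse probability weighting}}>\frac14\epsilon^{-1/3}.
$$
*The same inequality holds for the corresponding Gaussian maximizers $\hat t$ in every sufficiently large fixed dimension.*

Part (a) is elementary; for $d=1$, identity (4.2) is known (see Janson, 2013). In part (b), the noisier Gaussian process is the other one plus an independent process. Thus even a positive semidefinite ordering of kernels does not order the covariance matrices, up to any dimension-free factor.

Informally, noise spreads the nearly optimal regimes over a wider region. This smooths the criterion in the remaining directions, much as the bandwidth does in Horowitz (1992).

## 5. Conclusion

For Gaussian mixture designs with $1\ll p\ll n$, formula (2.4) plays the role of the sandwich formula for direct search. At fixed curvature, reducing the noise in the score is justified when the goal is regret. It need not improve inference on individual coefficients.

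The results assume centered covariates, no intercept and fixed nuisance functions. They do not cover the kernel imputation refitted at each $\beta$ by Li, Peng and Zhou (2025). Normality of individual contrasts is proved only under the symmetries in Theorems 3 and 4. We have not studied finite-sample accuracy.

## Supplementary Material

### S1. Preliminaries

Constants $C$ do not depend on $d$ or $n$, but may depend on quantities held fixed. We use Dudley's entropy bound, Gaussian concentration, the Gaussian Poincaré inequality, and the following comparison (Adler and Taylor, 2007, Section 2.2).

**Sudakov–Fernique comparison.** If two centered Gaussian families satisfy $E(X_a-X_b)^2\le E(\tilde X_a-\tilde X_b)^2$, then $E\sup_a(X_a+h_a)\le E\sup_a(\tilde X_a+h_a)$ for deterministic $h$. On $N$ points, if their increment variances differ by at most $\eta$, these expectations differ by at most $\sqrt{2\eta\log N}$.

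Let $G_k(x,r)$, for $x\in\mathbb R^d$ and $r\ge0$, be independent centered Gaussian fields with $G_k(0,0)=0$ and

$$
E\{G_k(x,r)-G_k(y,\tilde r)\}^2=d\left\{\sqrt{\frac{\|x-y\|^2}{d}+\frac{r+\tilde r}{2}}-\frac{\sqrt r+\sqrt{\tilde r}}2\right\}. \tag{S1}
$$

They exist because $\sqrt z=\int_0^\infty(1-e^{-uz})u^{-3/2}\,\mathrm du/(2\sqrt\pi)$ and the kernels $e^{-u(r+\tilde r)/2-u\|x-y\|^2/d}$ are positive definite. They are smooth for $r>0$. For a vector $r$, set

$$
G(x,r)=\sum_k\sqrt{c_k}\,G_k(K_k^{1/2}x,r_k),\qquad M(r)=d^{-1}E\max_x\{G(x,r)-\tfrac12x'Vx\}\ge0.
$$

The maximizer $\hat x_r$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). The field $G(\cdot,0)$ has increment variance $\sqrt d\,L$. By scaling, $\hat x_0$ has the law of $d^{1/6}\hat t$, and $M(0)=d^{-2/3}E\max Z$.

On $\|x\|\le\kappa\sqrt d$, the field $G(x,r)-G(0,r)$ has variance at most $C\kappa d$ and expected supremum at most $Cd\sqrt\kappa$. Concentration on dyadic shells gives, for some $\kappa_0$,

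$$
P(\|\hat x_r\|>\kappa\sqrt d)\le Ce^{-d\kappa^3/C},\qquad \kappa\ge\kappa_0. \tag{S2}
$$

Restricting the maximum to such a ball therefore changes $M(r)$ by $o(1)$.

By comparison, $M$ is nonincreasing in each $r_k$. The integral representation also shows that the increments of $G(\cdot,0)$ are distributed as those of $G(\cdot,r)$ plus an independent field. That field has increment variance at most $Cd\min(\|x-y\|/\sqrt d,\sqrt{|r|})$. Dudley's bound gives, for small $r$,

$$
M(0)\le M(r)+C|r|^{1/4}\sqrt{\log(1/|r|)}+o(1). \tag{S3}
$$

### S2. Existence of a stationary path

**Lemma S1.** *The functional $\mathcal P$ has a minimizer, and every minimizer is stationary.*

*Proof.* Let $\mathcal A(\gamma)$ denote (2.2) without the terms involving $c_k$. The function $\phi$ is concave, with $\phi(s)\asymp\log(1+|s|)$ and $\partial_k\phi(s)\asymp(1+|s|)^{-1}$.

*Step 1: existence.* The path $\gamma_k(m)=\max(1,m)^2$ has finite value. Tonelli's theorem gives

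$$
s(m)=m\gamma(m)-\int_0^m\gamma,\qquad \gamma(m)=\gamma(0)+\frac{s(m)}m+\int_0^m\frac{s(u)}{u^2}\,\mathrm du. \tag{S4}
$$

Along a minimizing sequence, $\phi(s(m))\le2m\mathcal P(\gamma)$ bounds $s(m)$ for each $m$. Since $\phi(s)\asymp|s|$ on bounded sets, (S4) then bounds $\gamma(m)$. Helly's theorem provides a subsequence converging almost everywhere to a path. By (S4),

$$
2\mathcal A(\gamma)=\nabla\phi(0)\cdot\int_0^1\gamma+\int_0^1\frac{\phi(s)-\nabla\phi(0)\cdot s}{m^2}\,\mathrm dm+\int_1^\infty\frac{\phi(s)}{m^2}\,\mathrm dm. \tag{S5}
$$

The middle integrand is bounded, because $|s(m)|\le m|\gamma(1)|$. Dominated convergence and Fatou's lemma show that the limit is a minimizer.

*Step 2: the first-order condition.* Let $\gamma$ be a minimizer. Finiteness of $\mathcal P$ forces each $\gamma_k$, and hence each $s_k$, to tend to infinity. Define

$$
\rho(m)=\frac2m\nabla\phi(s(m))-2\int_m^\infty\frac{\nabla\phi(s(u))}{u^2}\,\mathrm du
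=-2\int_{(m,\infty)}\frac{\mathrm d\nabla\phi(s(u))}{u}. \tag{S6}
$$

This function is positive and nonincreasing. It has a finite limit at zero by (S4). For any path $\tilde\gamma$, Tonelli's theorem gives

$$
\frac12\nabla\phi(0)\cdot\tilde\gamma(0)+\int_0^\infty\frac{\nabla\phi(s)\cdot\tilde s}{2m^2}\,\mathrm dm=\frac14\int_0^\infty\rho\cdot\tilde\gamma\,\mathrm dm.
$$

At $\tilde\gamma=\gamma$ this is at most $\mathcal A(\gamma)$, so it is finite. Concavity of $\phi$ now yields

$$
\mathcal P(\tilde\gamma)\le\mathcal A(\gamma)-\frac14\int\rho\cdot\gamma+\frac14\int\sum_k\left(\rho_k\tilde\gamma_k+\frac{c_k^2}{4\tilde\gamma_k}\right),
$$

with equality at $\tilde\gamma=\gamma$. The right side is uniquely minimized by the path $\tilde\gamma_k=c_k/(2\sqrt{\rho_k})$. Hence

$$
\rho_k=c_k^2/(4\gamma_k^2), \tag{S7}
$$

and in particular $\gamma(0)>0$.

*Step 3: there are no jumps.* Suppose $\gamma$ jumps at $m>0$ from $a$ to $b$. Write $s_z=mz-\int_0^m\gamma$ and

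$$
h(z)=\frac{\phi(s_z)}{2m^2}+\sum_k\frac{c_k^2}{16z_k}-\frac z2\cdot\int_m^\infty\frac{\nabla\phi(s(u))}{u^2}\,\mathrm du .
$$

For $a\le z\le b$, replacing $\gamma$ by $z$ on $[m-\varepsilon,m)$ changes $\mathcal P$ by $\varepsilon\{h(z)-h(a)\}+o(\varepsilon)$. Doing so on $[m,m+\varepsilon)$ changes it by $\varepsilon\{h(z)-h(b)\}+o(\varepsilon)$. Thus both $a$ and $b$ minimize $h$ on this box.

By (S7), $\nabla h(a)=\nabla h(b)=0$. Consequently, for $z\in\{a,b\}$ and every $w\ge0$ supported on the jumping coordinates,

$$
w'Q(s_z)w\le\sum_k\frac{c_k^2w_k^2}{4z_k^3}. \tag{S8}
$$

Take $w=b-a$, $\eta=\rho(m-)-\rho(m)$ and $\tilde w_k=2b_k^3\eta_k/c_k^2$. Write $\chi_z=\chi(s_z)$. The symmetric matrix
$$m^{-1}\chi_b^{-1/2}(\chi_a-\chi_b)\chi_b^{-1/2}=\chi_b^{-1/2}\chi_aK[w]\chi_b^{1/2}$$
is similar to $\chi_aK[w]$. Pair it with $\chi_b^{1/2}K[\tilde w]\chi_b^{1/2}$. By (S6) and the Cauchy–Schwarz inequality for the trace,

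$$
\tfrac12\tilde w\cdot\eta=\lim m^{-1}\langle K[\tilde w](\chi_a-\chi_b)\rangle\le\{\tilde w'Q(s_b)\tilde w\}^{1/2}\{w'Q(s_a)w\}^{1/2}.
$$

Applying (S8) to both factors gives $\sum_kb_k^3\eta_k^2/c_k^2\le\sum_kc_k^2w_k^2/(4a_k^3)$. But (S7) gives

$$
\frac{b_k^3\eta_k^2}{c_k^2}=\frac{c_k^2w_k^2}{4a_k^3}\cdot\frac{(a_k+b_k)^2}{4a_kb_k}.
$$

The last factor exceeds one whenever $a_k<b_k$, a contradiction. So $\gamma$ is continuous. Now (S6) reads $\mathrm d\rho=-2Q(s)\,\mathrm d\gamma$, and (S7) gives (2.3). ∎

### S3. The upper bound

**Lemma S2.** *If $\gamma(0)>0$ and $\mathcal P(\gamma)<\infty$, then $\limsup M(0)\le\mathcal P(\gamma)$.*

*Proof.* Fix $T$ and $N$. Put $m_j=jT/N$, $\gamma^j=\gamma(m_j)$ and $s^j=\sum_{1\le i\le j}m_i(\gamma^i-\gamma^{i-1})$. Set

$$
r_k=\frac{c_k^2}{4(\gamma_k^N)^2},\qquad \psi_j=\sum_k\left\{\gamma_k^jr_k+\frac{c_k^2}{4\gamma_k^j}-c_k\sqrt{r_k}\right\}.
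$$

The sequence $\psi_j$ is nonincreasing, $\psi_N=0$, and $\psi_j\le\sum_kc_k^2/(4\gamma_k^j)$. The arithmetic–geometric mean inequality gives

$$
\sum_kc_k(\sqrt{r_k+z_k}-\sqrt{r_k})\le\gamma^j\cdot z+\psi_j,\qquad z\ge0. \tag{S9}
$$

We use a Ruelle (1987) cascade. In a tree of depth $N$, mark the edges leaving each vertex of depth $j-1$ by an independent Poisson process of intensity $m_je^{-m_jy}\mathrm dy$. Let $\Xi_\alpha$ be the sum of the marks leading to the leaf $\alpha$.

For such a process $(y_i)$ with parameter $m$ and independent iid $U_i$, the variable $\max_i(y_i+U_i)$ has the law of $m^{-1}\log Ee^{mU}+\mathcal G/m$, with $\mathcal G$ standard Gumbel. Also $Ee^{\theta\mathcal G}<\infty$ for $\theta<1$. Let $F_N$ be a function of independent variables attached to the root and to the edges leading to a leaf. Iteration gives

$$
E\sup_\alpha(\Xi_\alpha+F_{N,\alpha})=E\sup_\alpha\Xi_\alpha+EF_0,\qquad F_{j-1}=m_j^{-1}\log E_je^{m_jF_j}, \tag{S10}
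$$

where $E_j$ integrates the variable at depth $j$.

Construct independent sums $Z_\alpha$, $Y_\alpha$ and $\tilde Y_\alpha$ of centered Gaussian edge variables. Their covariances at depth $j$ are, respectively,

$$
K[\gamma^j-\gamma^{j-1}],\qquad d\,a\cdot(\gamma^j-\gamma^{j-1}),\qquad d(\psi_{j-1}-\psi_j)/2.
$$

Here $a\ge0$ is fixed, and $Z_\alpha$ also includes a root vector with covariance $K[\gamma^0]$.

Consider the shell on which $a_k\le x'K_kx/d\le a_k+\varepsilon$ for all $k$. If $\alpha$ and $\alpha'$ share exactly $j$ edges, then on this shell

$$
E(x'Z_\alpha-y'Z_{\alpha'})^2\ge(x-y)'K[\gamma^j](x-y)+2d\,a\cdot(\gamma^N-\gamma^j).
$$

By (S9), the increments of $x'Z_\alpha+\tilde Y_\alpha$ dominate those of $G(x,r)+Y_\alpha$. Apply the comparison conditionally on the marks, with drift $\Xi_\alpha-x'Vx/2$. On the shell,

$$
x'Z_\alpha-\tfrac12x'Vx\le\tfrac12Z_\alpha'\chi(s^N)Z_\alpha+\tfrac d2(a\cdot s^N+\varepsilon|s^N|).
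$$

In (S10), Gaussian integration at depth $j$ transforms $z'\chi(s^j)z/2$ into

$$
\tfrac12z'\chi(s^{j-1})z+\frac{d}{2m_j}\{\phi_d(s^j)-\phi_d(s^{j-1})\}.
$$

The field $Y$ contributes $d\,a\cdot s^N/2$, which cancels the same term above. The expected maximum of $G(x,r)-x'Vx/2$ on the shell, divided by $d$, is thus at most

$$
\frac12\langle V^{-1}K[\gamma^0]\rangle+\sum_j\frac{\phi_d(s^j)-\phi_d(s^{j-1})}{2m_j}+\frac14\sum_j(m_j-m_{j-1})\psi_{j-1}+\frac\varepsilon2|s^N|.
$$

A bounded number of shells cover the ball in (S2), and each maximum fluctuates by $O(\sqrt d)$. The same bound, plus $o(1)$, therefore holds for $M(r)$.

Let $d\to\infty$, then $\varepsilon\to0$, then $N\to\infty$. The first two terms become $\mathcal A$ of a step path. By (S5), they converge to $\mathcal A(\gamma(\cdot\wedge T))\le\mathcal A(\gamma)$. The third has limit superior at most $\int\sum_kc_k^2/(16\gamma_k)$. Finally let $T\to\infty$ and use (S3). ∎

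### S4. The lower bound and proof of Theorem 1

Fix $r>0$ and define

$$
\lambda_k=\tfrac12c_kr_k^{-3/2},\qquad \tau_k(x)=-\frac4d\,\partial_{r_k}G(x,r),\qquad W(x)=\nabla_x^2G(x,r)+K[\tau(x)].
$$

Differentiating (S1) shows that, for each fixed $x$,

$$
W(x)\overset d=\sum_k\sqrt{\lambda_k}\,K_k^{1/2}W_kK_k^{1/2}. \tag{S11}
$$

Here the $W_k$ are independent centered symmetric Gaussian matrices with entry covariances $(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja})/d$.

The field $\tau$ and its $r$-derivatives have variance $O(1/d)$ and increment variance $O(\|x-y\|^2/d^2)$, locally uniformly in $r$. Their suprema on $\|x\|\le\kappa\sqrt d$ have $L^4$ norm $O(\kappa)$, and are at most $C\kappa$ with probability tending to one. By (S2), their values at $\hat x_r$ are bounded in $L^2$.

Write $\hat\tau=\tau(\hat x_r)$. Evaluating the criterion for a nearby $\tilde r$ at $\hat x_r$ gives

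$$
M(\tilde r)\ge M(r)-\tfrac14E\hat\tau\cdot(\tilde r-r)-C|\tilde r-r|^2. \tag{S12}
$$

Thus $M$ is locally Lipschitz. Along a locally Lipschitz curve, its derivative is $-E\hat\tau\cdot\dot r/4$ almost everywhere.

**Lemma S3.** *Let $s,w\ge0$ and $y=Q(s)w$. Suppose $z_k:=w_k-\lambda_ky_k\ge0$ for all $k$. Then*
$$
\liminf_{d\to\infty}y\cdot E\hat\tau\ge w\cdot\nabla\phi(s)+s\cdot y-z\cdot\nabla\phi(0).
$$

*Proof.* Fix $\eta>0$. At the maximizer, $\hat P=V+K[\hat\tau]-W(\hat x_r)\succeq0$.

*Step 1: a bound on the inverse Hessian.* Let $H(h)=\max_x\{G(x,r)-x'Vx/2+h'x\}$. Stationarity of increments gives $EH(h)=EH(0)+h'V^{-1}h/2$. This is the tilt symmetry of Schulz et al. (1988).

The difference $H(\theta h)+H(-\theta h)-2H(0)$ is nonnegative. Testing the points $\hat x_r\pm\theta(\hat P+\eta I)^{-1}h$ shows that, divided by $\theta^2$, it has limit inferior at least $h'(\hat P+\eta I)^{-1}h$. Fatou's lemma yields

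$$
E(\hat P+\eta I)^{-1}\preceq V^{-1}. \tag{S13}
$$

*Step 2: a fixed point in space.* For deterministic $\tau$ with $|\tau|\le C$, let $P_\tau=V+K[\tau]-W$, with $W$ as in (S11). Put

$$
f(u)=(u_++\eta)^{-1},\qquad F_\tau=Ef(P_\tau),\qquad \mathcal S(F)=\sum_k\lambda_k\langle K_kF\rangle K_k,
$$

and $\|F\|_2=\langle F^*F\rangle^{1/2}$. Both $F_\tau$ and its inverse have bounded norm, since $\|W\|\le C$ with probability at least $1/2$.

For $\theta>0$, let $\mathcal R=\{P_\tau+(\eta+\mathrm i\theta)I\}^{-1}$. Gaussian integration by parts gives $E(W\mathcal R)=E\{\mathcal S(\mathcal R)\mathcal R\}+O(1/d)$. The Poincaré inequality gives $\operatorname{Var}\langle K_k\mathcal R\rangle=O(d^{-2})$. Hence

$$
\{V+K[\tau]+(\eta+\mathrm i\theta)I-\mathcal S(E\mathcal R)\}E\mathcal R=I+o(1).
$$

Suppose $E\|(P_\tau)_-\|_2\to0$, where the subscript denotes the negative part. We have
$$|f(u)-(u+\eta+\mathrm i\theta)^{-1}|\le\theta/\eta^2+u_-/\theta^2.$$
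Letting $d\to\infty$ and then $\theta\to0$ therefore gives

$$
\|V+K[\tau]+\eta I-\mathcal S(F_\tau)-F_\tau^{-1}\|_2\to0.
$$

With $\chi=\chi(s)$, use the matrix inequality $F_\tau^{-1}\succeq2\chi^{-1}-\chi^{-1}F_\tau\chi^{-1}$. Take the normalized trace against $\chi K[w]\chi\succeq0$. Since $\langle K_k\chi K[w]\chi\rangle\to y_k$, we obtain

$$
y\cdot\tau\ge w\cdot\nabla\phi(s)+s\cdot y-\langle K[z]F_\tau\rangle-C\eta-o(1), \tag{S14}
$$

where $C$ does not depend on $\eta$.

*Step 3: passage to the maximizer.* Lipschitz scalar functions act on symmetric matrices as Lipschitz maps for $\|\cdot\|_2$. Thus $\|(P_\tau)_-\|_2$ and $\langle K[z]f(P_\tau)\rangle$ are $O(1/d)$-Lipschitz in the standard normal variables underlying (S11). Each deviates from its mean by $\varepsilon$ with probability at most $2e^{-\varepsilon^2d^2/C}$.

By Dudley's bound, the Lipschitz constant of $W(x)$ on $\|x\|\le\kappa_0\sqrt d$ is at most a fixed power of $d$, with probability tending to one. A net of $e^{O(d\log d)}$ points therefore makes both concentration statements uniform over this ball and $|\tau|\le C$.

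Since $\hat P_-=0$, there is $\varepsilon_d\to0$ such that $\hat\tau$ lies in the deterministic set $\{|\tau|\le C:E\|(P_\tau)_-\|_2\le\varepsilon_d\}$ with probability tending to one. Step 2 applies to every sequence in these sets, so (S14) holds uniformly on them. Also
$$\langle K[z]F_{\hat\tau}\rangle=\langle K[z](\hat P+\eta I)^{-1}\rangle+o_p(1).$$
Take expectations using the $L^2$ bound on $\hat\tau$, apply (S13), and let $\eta\to0$. ∎

**Lemma S4.** *If $\gamma$ is stationary, then $\liminf M(0)\ge\mathcal P(\gamma)$.*

*Proof.* Reparametrize the path by $u=|\gamma|\ge u_0=|\gamma(0)|$. Then $w=\dot\gamma$ satisfies $w\ge0$ and $|w|=1$ almost everywhere. Put $r_k=c_k^2/(4\gamma_k^2)$ and $y=Q(s)w$. Equation (2.3) says that $\lambda_ky_k=w_k$ and $\dot r=-2y$. By (S12) and Lemma S3,

$$
\liminf_d\frac{\mathrm d}{\mathrm du}M(r(u))\ge\tfrac12\nabla\phi(s)\cdot\dot\gamma-\tfrac14s\cdot\dot r
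$$

for almost every $u$. These derivatives are nonnegative. With $r^0=r(u_0)$, Fatou's lemma gives

$$
\liminf\{M(0)-M(r^0)\}\ge\frac12\int\nabla\phi(s)\cdot\mathrm d\gamma-\frac14\int s\cdot\mathrm dr.
$$

Return to the parameter $m$, for which $\mathrm ds=m\,\mathrm d\gamma$. By Tonelli's theorem, the first term equals $\int\phi(s)/(2m^2)\,\mathrm dm$. The second equals

$$
\frac14\int m\,r\cdot\mathrm d\gamma=\int\sum_k\frac{c_k^2}{16\gamma_k}\,\mathrm dm.
$$

It remains to bound $M(r^0)$. Take a limit point $w^0$ of $w(u)$ as $u\downarrow u_0$ through points where (2.3) holds. Then $y^0=Q(0)w^0>0$ and $\lambda_k(r^0)y_k^0=w_k^0$.

Along $r=r^0+2\theta y^0$, $\theta\ge0$, the $\lambda_k$ decrease. Lemma S3 therefore applies with $s=0$ and $w=w^0$. Since $M\ge0$, the same integration gives

$$
\liminf M(r^0)\ge\frac12\sum_k\partial_k\phi(0)\int_0^\infty\lambda_ky_k^0\,\mathrm d\theta=\frac12\nabla\phi(0)\cdot\gamma(0).
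$$

Adding the two bounds proves the lemma. ∎

**Proof of Theorem 1.** Parts (a) and (b) follow from Lemmas S1, S2 and S4.

For (c), we have $V^{-1}-\chi(s(m))=\int_0^mu\,\chi K[\mathrm d\gamma(u)]\chi$. Hence

$$
\Sigma=V^{-1}K[\gamma(0)]V^{-1}+\int_0^\infty\{V^{-1}-\chi(s(m))\}\frac{\mathrm dm}{m^2}. \tag{S15}
$$

The matrix in braces has norm $O(\min(1,|s|))$, so $\|\Sigma\|=O(1)$.

Write (2.2) with $\phi_d$, replace $V$ by $V+\epsilon B$, and hold $\gamma$ fixed. By (S15), its derivative at $\epsilon=0$ is $-\langle B\Sigma\rangle/2$. Its second derivative is bounded for small $\epsilon$, by the same domination. Lemma S2 applies to the perturbed matrices along subsequences.

Let $\Theta(\epsilon)=d^{-1}\max_x\{G(x,0)-x'(V+\epsilon B)x/2\}$. Concentration and (S2) give

$$
\Theta(0)\ge e-o_p(1),\qquad \Theta(\epsilon)\le e-\tfrac\epsilon2\langle B\Sigma\rangle+C\epsilon^2+o_p(1). \tag{S16}
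$$

But $\Theta(\epsilon)\ge\Theta(0)-\epsilon\hat x_0'B\hat x_0/(2d)$. Use both signs of $\epsilon$ and let $\epsilon\to0$. This gives $\hat x_0'B\hat x_0/d-\langle B\Sigma\rangle\to0$ in probability, and in $L^1$ by (S2).

Finally, $E\hat t=0$ by symmetry. Taking $B$ to be the matrix sign of $d^{1/3}\operatorname{Cov}(\hat t)-\Sigma$ gives the trace-norm statement. ∎

### S5. Proof of Theorem 2

Put $\delta=(d/n)^{1/3}$ and $\mathbb D(\beta)=\sum_i\{S_iI_\beta(X_i)-\Delta(\beta)\}$.

*Step 1: oscillation and localization.* Let $\operatorname{osc}(b,h)$ be the expected supremum of $|\mathbb D(\beta)-\mathbb D(\tilde\beta)|$ over pairs within $b$ of $\beta_0$ and within $h$ of each other. We claim that, for $p/n\le h\le b\le2$,

$$
\operatorname{osc}(b,h)\le C\sqrt{nph\log(2b/h)}+Cp(n/p)^{3/10}. \tag{S17}
$$

By C1, $P(I_\beta\ne I_{\tilde\beta})\asymp\|\beta-\tilde\beta\|$. Chain through nets of mesh $2^{-j}h$, stopping at mesh of order $p/n$. Their log cardinalities are at most $Cp\log(2^{j+1}b/h)$. By C2 and Bernstein's maximal inequality, these links contribute at most the first term of (S17) plus $Cp\log^2(n/p)$.

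The remaining disagreement sets have probability $O(p/n)$ and belong to a class of VC dimension $O(p)$. We use the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-\eta$, every set $E$ in this class contains at most
$$2nP(E)+C\{p\log(n/p)+\log(4/\eta)\}$$
observations. By Hölder's inequality, the last links contribute at most $Cn^{1/4}\{p\log(n/p)\}^{3/4}$. This proves (S17).

Apply C3, (S17) and Markov's inequality on dyadic shells. This gives

$$
\limsup P(\|\hat\beta-\beta_0\|>\kappa\delta)\le C\kappa^{-3/2}. \tag{S18}
$$

*Step 2: local mean and variance.* Write $\beta(t)=(\beta_0+t)/\|\beta_0+t\|$ for $t\perp\beta_0$. In group $k$ we have $X=R(\beta_0+b_k)+U_k$. Here $b_k\perp\beta_0$, $\|b_k\|\le C$, and $U_k\sim N(0,K_k)$ is independent of $R$. For small $t$,

$$
I_{\beta(t)}(X)=I\{R\ge-t'U_k/(1+b_k't)\}.
$$

Let $D_k(u,U_k)$ and $N_k(u,U_k)$ be the first two conditional moments of $S$ given $R=u$, $U_k$ and $J=k$. Integrate over $R$, whose density has zero derivative at zero. Taylor expansion under C2 gives

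$$
\begin{aligned}
\Delta(\beta(t))-\Delta(\beta_0)=\sum_k\omega_kf_k\Big[&(1-b_k't)E\{D_k(0,U_k)t'U_k\}\\
&-\tfrac12E\{\partial_uD_k(0,U_k)(t'U_k)^2\}\Big]+O(\|t\|^3).
\end{aligned}
$$

The linear term vanishes by optimality of $\beta_0$. The right side is therefore $-t'\tilde Vt/2+O(\|t\|^3)$, where $C^{-1}I\preceq\tilde V\preceq CI$ by C2 and C3. Similarly, for $\|t\|,\|\tilde t\|=O(\delta)$,

$$
\operatorname{Var}\{S(I_{\beta(t)}-I_{\beta(\tilde t)})\}=\sum_k\omega_kf_kE\{N_k(0,U_k)|(t-\tilde t)'U_k|\}+O(\delta^2).
$$

We now remove a small number of directions. Write $U_k=K_k^{1/2}\zeta$ with $\zeta$ standard normal. Let $g(\zeta)$ be either $N_k(0,U_k)$ or $\partial_uD_k(0,U_k)$. The matrix $E\nabla g\nabla g'$ has bounded trace, so only $O(\sqrt d)$ of its eigenvalues exceed $d^{-1/2}$.

Let $\mathcal T$ consist of those $t$ such that, for all $k$, $b_k't=0$ and $K_k^{1/2}t$ is orthogonal to the corresponding eigenvectors. It has codimension $O(\sqrt d)$. For $t\in\mathcal T$, apply the Poincaré inequality in the direction $K_k^{1/2}t$. It shows that $g$ is within $d^{-1/4}$, in $L^2$, of a variable independent of $t'U_k$. Hence, uniformly over $t\in\mathcal T$,

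$$
t'\tilde Vt=t'Vt+o(\|t\|^2),\qquad \sum_k\omega_kf_kE\{N_k(0,U_k)|t'U_k|\}=L(t)+o(\|t\|). \tag{S19}
$$

*Step 3: Gaussian replacement.* Define

$$
H_n(x)=\delta\sum_iS_i\{I_{\beta(\delta x/\sqrt d)}(X_i)-I_{\beta_0}(X_i)\}.
$$

Let $\mathcal X$ be the product of the balls of radius $\kappa\sqrt d$ in $\mathcal T$ and $\mathcal T^\perp$, with $\kappa$ large and fixed. On $\mathcal X$, we have $EH_n(x)=-x'\tilde Vx/2+o(d)$ and $\operatorname{Var}H_n(x)=O(d)$. If $x-y\in\mathcal T$, the increment variance is $\sqrt d\,L(x-y)+o(d)$.

Take a product $\mathcal N$ of $\eta\sqrt d$-nets of the two balls, each containing zero. Then $\log|\mathcal N|=O(d)$, and $\mathcal N$ meets $e^{o(d)}$ cosets of $\mathcal T$. By (S17), passing to $\mathcal N$ changes

$$
\Theta_n(\epsilon)=d^{-1}\sup_{x\in\mathcal X}\{H_n(x)-\epsilon x'Bx/2\}
$$

by at most $C\sqrt{\eta\log(1/\eta)}+o(1)$ in expectation.

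Replace the normalized maximum by $F(h)=(\theta d)^{-1}\log\sum_{x\in\mathcal N}e^{\theta h(x)}$, at cost $O(1/\theta)$. We use Lindeberg's method, as in Chatterjee (2006). Exchange the $n$ centered summands of $H_n$, one at a time, for Gaussian vectors with the same covariance.

Let $\xi$ be the summand being exchanged, and $h$ the independent remainder, including the drift. Write $[\cdot]_u$ for averaging with weights proportional to $e^{\theta(h+u\xi)}$, where $0\le u\le1$. For $\psi$ with three bounded derivatives,

$$
\left|\frac{\mathrm d^3}{\mathrm du^3}\psi(F(h+u\xi))\right|\le\frac Cd[|\xi|^3]_u\le\frac Cd[|\xi|^3e^{\theta|\xi|}]_0[e^{\theta|\xi|}]_0\le\frac Cd[|\xi|^3e^{2\theta|\xi|}]_0.
$$

The last two steps use Jensen's inequality and Chebyshev's association inequality. For either type of summand, $\max_xE|\xi(x)|^3e^{2\theta|\xi(x)|}=O(\delta^4)$, since the disagreement probability is $O(\delta)$. The total change in $E\psi(F)$ is therefore $O(n\delta^4/d)=O(\delta)$.

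*Step 4: the Gaussian maximum.* Put $\tilde V_\epsilon=\tilde V+\epsilon B$, which is positive definite for small $\epsilon$. On a coset of $\mathcal T$, let $x_*$ minimize $x'\tilde V_\epsilon x$. On that coset,
$$x'\tilde V_\epsilon x\ge(x-x_*)'\tilde V_\epsilon(x-x_*).$$
Use the quantitative comparison, (S19) and stationarity of increments. The expected Gaussian maximum on this coset is at most $o(d)$ plus that of $G(x,0)-x'(V+\epsilon B)x/2$ on $\mathcal T$. By concentration, maximizing over $e^{o(d)}$ cosets adds $o_p(d)$.

For a lower bound at $\epsilon=0$, keep only the coset $\mathcal T$. Then use the quantitative comparison, (S2), and Dudley's bound for the net error.

Compressing the matrices to $\mathcal T$ changes their resolvents by matrices of rank $O(\sqrt d)$. It therefore preserves $\phi$ and, by (S15), changes $\langle B\Sigma\rangle$ by $o(1)$. Apply (S16) on $\mathcal T$, and let $n\to\infty$, then $\theta\to\infty$, then $\eta\to0$. This proves (S16) with $\Theta_n$ in place of $\Theta$.

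On the event that the rescaled estimator lies in $\mathcal X$, the argument following (S16) applies unchanged. Let $\kappa\to\infty$ using (S18). Since $\beta(t)-\beta_0=t+O(\|t\|^2)$, the first assertion follows.

For the regret, take $B=\tilde V$. By (S19), $\langle(\tilde V-V)\Sigma\rangle\to0$. Theorem 1 and identity (4.2), proved independently below, give $\langle V\Sigma\rangle/2\to e/3$. ∎

### S6. Remaining proofs

**Proof of Corollary 1.** For (a), put $g_0=(\Lambda/2)^{2/3}$, $b(m)=\max(1,2g_0m/3)$ and $\gamma_k=v_kg_0b^2$. Then

$$
s_k=v_k(b^3-1),\qquad \chi=b^{-3}V^{-1},\qquad \sum_lQ_{kl}v_l=\ell_kb^{-6}.
$$

Thus (2.3) holds and $\mathcal P(\gamma)<\infty$. Formula (2.4) gives
$$\Sigma=g_0\left(1+\int_1^\infty2b^{-5}\mathrm db\right)V^{-1}=\tfrac32g_0V^{-1}.$$

For (b), (2.3) and continuity give $c_1^2=4\gamma^3Q(s)$ along the path. Since $s$ traverses $[0,\infty)$, substitution in (2.4) proves the formula. ∎

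**Proof of Theorem 3.** Apply Corollary 1(a) with $\Lambda=c_1/\sqrt{v_1}$ and $f_1=(2\pi\beta_0'\Omega_1\beta_0)^{-1/2}$. It gives $\Sigma=\sigma^2K_1^{-1}$.

Let $\Pi$ project onto $\beta_0^\perp$. Theorem 2 gives $\delta^{-2}\|K_1^{1/2}\Pi\hat\beta\|^2\to\sigma^2$ in probability. Rotating $K_1^{-1/2}U_1$ while fixing $R$ and $S$ preserves the data law. By equivariance, the direction of $K_1^{1/2}\Pi\hat\beta$ is uniform on the sphere. A fixed unit projection of this direction, multiplied by $\sqrt d$, converges to $N(0,1)$.

Finally, $a'K_1^{-1}a=a'\Omega_1^{-1}a$ for $a\perp\beta_0$, and $\sqrt d/\delta\sim n^{1/3}p^{1/6}$. Slutsky's lemma completes the proof. ∎

**Proof of Theorem 4.** (a) Scaling gives
$$E\max_t\{G(t)-\theta t'Vt/2\}=\theta^{-1/3}E\max Z.$$
The left side is at least $E\max Z-(\theta-1)E(\hat t'V\hat t)/2$, with equality at $\theta=1$. Differentiating at $\theta=1$ gives (4.2). Monotonicity follows from the Sudakov–Fernique comparison, and passes to Theorem 2 through Theorem 1(b).

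(b) In (4.1), both scores have conditional mean $a_J\tanh R$. Conditions C1, C2, C4 and C5 hold by inspection. For C3, the regret is $E\{a_J|\tanh R|\,I(I_\beta\ne I_{\beta_0})\}$. The disagreement probability is at least $\|\beta-\beta_0\|/C$, and $P(|R|\le u)\le u$. Together these give the quadratic lower bound.

Choose $a_1,a_2$ so that $v_1=\epsilon$ and $v_2=1$. Then $V$ equals $2\epsilon$ on the first block and $1+\epsilon$ on the second. Consequently

$$
\ell_1=1-\frac\epsilon2\ge\frac34,\qquad \lim\langle V^{-2}\rangle=\frac14+\frac{1-\epsilon}{1+\epsilon}\le\frac54.
$$

For inverse probability weighting, $q_k=4\sigma_k^2$. Choose $\sigma_1,\sigma_2$ so that $c_k=v_k\sqrt{\ell_k}$. By Corollary 1(a), the diagonal entries of $\Sigma$ on the first block equal $3\cdot4^{-1/3}/(4\epsilon)$.

For the efficient score, $c_1$ is unchanged and $c_2=0$. The first term in Corollary 1(b) shows that those entries are at least $(\epsilon^2\ell_1/5)^{1/3}/(4\epsilon^2)$. The ratio is therefore at least

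$$
\frac13\left(\frac{4\ell_1}{5}\right)^{1/3}\epsilon^{-1/3}>\frac14\epsilon^{-1/3}.
$$

Both models are invariant under rotations of the first block. Apply Theorem 2 with $B$ the projection onto that block, and argue as in Theorem 3. This gives normal limits whose variances are the entries just compared. Theorem 1(c), with the same projection and symmetry, gives the assertion for large fixed $d$. ∎
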